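\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\Hhat}{\widehat{H}}
\newcommand{\what}{\widehat{w}}
\newcommand{\sh}{\widehat{\sigma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{A Short Consistency Proof for the\\ Sorted Histogram Estimator of a Graphon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sorting-and-smoothing (SAS) estimator of a graphon orders the nodes by
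degree, averages the adjacency matrix over $k\times k$ blocks, and denoises the
result by total variation minimization. The main theorem of Chan and Airoldi
(2014) bounds its mean squared error by $\calO((\log n)/n)$. We give an
elementary proof of about one page, which uses neither compressed sensing nor the
sparsity assumption of that theorem. The original statement omits a condition on
$k$. We show that the rate is impossible unless $k$ is at least of order
$\sqrt{n/\log n}$, and that an explicit tuning attains it for every such $k$.
For $k$ of order $\sqrt n$ the logarithm can be removed.
\end{abstract}

\noindent\textbf{Keywords:} graphon, exchangeable random graph, network
histogram, degree sorting, total variation.

\section{Introduction}
Graphons describe large exchangeable networks without a parametric model.
Estimating one resembles two-dimensional regression, except that the design
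points are hidden. When the expected degree of a node increases with its hidden
position, the observed degrees reveal those positions approximately. The
sorting-and-smoothing (SAS) algorithm of \citet{CA} is built on this fact, and it
has become a common benchmark.

\subsection{The consistency theorem}
Theorem~3 of \citet{CA} has three assumptions: (i) the graphon is Lipschitz;
(ii) its degree function is Lipschitz from above and from below; (iii) its
$k\times k$ histogram has a sparse gradient. It concludes that the mean squared
error (MSE) on a graph with $n$ nodes is $\calO((\log n)/n)$, and that the MSE
vanishes as $n\to\infty$ with $k/n\to0$. The proof passes through five lemmas,
including a two-sided tail bound for ranks and a compressed sensing theorem of
\citet{NW}.

Two points need care in any proof. First, the ordering is computed from the same
edges that are then averaged, so the sorted noise need not be centered or
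independent. The proof of Lemma~3 of \citet{CA} treats the ordering as fixed.
Second, the conclusion must depend on $k$. The bound reached in the original
proof contains a term $k^2/n^2$, so it gives the stated rate only for
$k=\calO(\sqrt{n\log n})$. It should also contain a bias term $1/k^2$, which is
lost there because an already normalized error is divided by $n^2$ again.
Without this term the statement is false (Proposition~\ref{prop:lower}).

\subsection{Related work}
The earlier work relevant here is of two kinds.

The first kind studies estimators that sort by degree. \citet{YHA} and
\citet{BCCG} prove consistency of such estimators, and \citet{SR} prove it for a
histogram built from several networks. \citet{LW} analyze degree sorting followed
by blockwise polynomial fitting, for smooth tensors with an unknown permutation.
\citet{MPC} combine degree sorting with a total variation penalty. They split the
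data to make the ordering independent of the noise, and obtain the rate
$n^{-1/2}\log^{3/2}n$ for graphons of bounded variation.

The second kind supplies our tools, none of which is new. Handling a
data-dependent partition by a union bound over all partitions is the method of
\citet{GLZ} for least squares. \citet{KTV} also use it, and they pass from random
to regular design points through the moments of order statistics, as we do.
Rearrangement inequalities are a familiar way to analyze ranking by row sums
\citep[e.g.,][]{PMMWC}. In Section~\ref{sec:bin}, the weighted union bound is
borrowed from model selection \citep{BBM}, and the treatment of the penalty
through the pseudo-inverse of the gradient is due to \citet{HR}.

\subsection{Contributions}
Our main contribution is a short proof of the consistency theorem for the
unmodified SAS estimator (Theorem~\ref{thm:main}). Sorting is a contraction in
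$\ell_2$, so the variance of one degree controls the sorting error. A single
exponential moment controls the noise under all $n!$ orderings. The smoothing
step moves the histogram by at most its tolerance, so the triangle inequality
finishes the proof. No tail bound, exceptional event, data splitting or sparsity
assumption is needed. The whole argument is in Appendix~\ref{app:main}.

Section~\ref{sec:bin} adds three complements, which that argument does not use.
They show that the bias term is unavoidable, that the logarithm can be removed,
and that a suitable penalty gives the rate $(\log n)/n$ for arbitrarily narrow
bins.

\section{Graphons and assumptions}
This section fixes the model and the class of graphons.

\subsection{Sampling from a graphon}
Let $w:[0,1]^2\to[0,1]$ be symmetric, let $n\ge2$, and let $U=(U_1,\dots,U_n)$
have i.i.d.\ Uniform$[0,1]$ entries. Put $P_{ij}=w(U_i,U_j)$. Given $U$, the
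symmetric adjacency matrix $G$ has independent entries
$G_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for $i<j$. Its diagonal is either zero or
drawn independently by the same rule. We write
\begin{equation}\label{eq:split}
G=P+R+T+T^\top,
\end{equation}
where $R$ is the diagonal part of $G-P$ and $T$ is its strictly upper triangular
part.

\subsection{Regularity and identifiability}
Let $g(u)=\int_0^1w(u,v)\,dv$ be the degree function.

\begin{condition}\label{cond}
There are constants $L,L_2>0$ such that, for all arguments in $[0,1]$,
\[
|w(u,v)-w(u',v')|\le L\bigl(|u-u'|+|v-v'|\bigr),
\qquad g(v)-g(u)\ge L_2(v-u)\ \text{ if } u\le v .
\]
\end{condition}

This follows from assumptions (i) and (ii), with the canonical graphon taken to
have increasing degrees, as the algorithm requires. If $g$ decreases, that
representative is $w(1-u,1-v)$. We assume Condition~\ref{cond} throughout. The
letter $C$ denotes constants that depend only on $L$ and $L_2$.

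\section{The SAS algorithm}
We recall the estimator of \citet{CA}. It has a binwidth $h$, with $n=kh$, and a
tolerance $\varepsilon\ge0$.

\subsection{Stage 1: Sorting}
Let $d_i=n^{-1}\sum_jG_{ij}$, and let $\sh$ be a permutation with
$d_{\sh(1)}\le\dots\le d_{\sh(n)}$. Ties may be broken in any way. Let $\sigma$
be the unobserved permutation that sorts $U$ increasingly. For a vector $y$ and a
permutation $\tau$, write $y_\tau=(y_{\tau(i)})_{i\le n}$.

\subsection{Stage 2: Smoothing}
Let $I_a=\{(a-1)h+1,\dots,ah\}$ for $a=1,\dots,k$. The histogram of an $n\times n$
matrix $X$ in the order $\tau$ is the $k\times k$ matrix
\[
\calH_\tau(X)_{ab}=\frac1{h^2}\sum_{i\in I_a}\sum_{j\in I_b}X_{\tau(i)\tau(j)} .
\]
The algorithm computes $\Hhat=\calH_{\sh}(G)$ and then
\begin{equation}\label{eq:tv}
\what^{tv}\in\operatorname*{argmin}
\bigl\{\|r\|_{TV}:\|r-\Hhat\|_2\le\varepsilon\bigr\},
\qquad \what^{est}=\what^{tv}\otimes\one_{h\times h}.
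\end{equation}
Here $\|\cdot\|_2$ is the Euclidean (Frobenius) norm, and
\[
\|r\|_{TV}=\sum_{a,b}\sqrt{(r_{a+1,b}-r_{ab})^2+(r_{a,b+1}-r_{ab})^2},
\]
with indices modulo $k$ as in Appendix~A of \citet{CA}.

\section{Theoretical properties of the estimator}
For a random vector or matrix $X$ with $m$ entries, define the norm
$\tn{X}=(\E\|X\|_2^2/m)^{1/2}$. Averaging does not increase it, and repeating
entries does not change it:
\begin{equation}\label{eq:contract}
\tn{\calH_\tau(X)}\le\tn{X},\qquad \tn{r\otimes\one_{h\times h}}=\tn{r}.
\end{equation}
The first inequality holds for random $\tau$ too, because
$h\|\calH_\tau(X)\|_2\le\|X\|_2$ for every $\tau$.

Let $x_i=i/n$, $W_{ij}=w(x_i,x_j)$ and $H^w=\calH_{\mathrm{id}}(W)$. The error to
be bounded, and the tolerance chosen in Lemma~5 of \citet{CA}, are
\[
\MSE=\tn{\what^{est}-W}^2,\qquad \varepsilon_0^2=\E\|\Hhat-H^w\|_2^2 .
\]
We take the steps of the algorithm in turn.

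\subsection{Consistency of degree sorting}
\begin{lemma}[Sorting error]\label{lem:sort}
With $K=1+2/L_2$, we have $\tn{U_{\sh}-x}\le K/\sqrt n$.
\end{lemma}

Thus the node ranked $i$th lies within about $n^{-1/2}$ of $i/n$, on average over
$i$. Since the MSE is itself an average, no control of individual ranks is
required.

\subsection{Consistency of the histogram}
\begin{lemma}[Noise under any ordering]\label{lem:noise}
For every random permutation $\widehat\tau$, however it depends on $U$ and $G$,
\[
\tn{\calH_{\widehat\tau}(T)}^2\le\frac{k^2}{n^2}+\frac{\log n}{n}.
\]
\end{lemma}

The first term is the usual variance of a block average. The second pays for
choosing the ordering after seeing the data.

\subsection{Effect of total variation smoothing}
The constraint in \eqref{eq:tv} gives
\begin{equation}\label{eq:feasible}
\tn{\what^{tv}-\Hhat}^2\le\E[\varepsilon^2]/k^2 .
\end{equation}
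This is the only property of the minimizer that the main theorem uses.

\subsection{Overall consistency}
\begin{theorem}[Consistency of the SAS estimator]\label{thm:main}
Assume Condition~\ref{cond}. For every $k$ and every tolerance $\varepsilon\ge0$,
possibly random,
\begin{equation}\label{eq:main}
\MSE\le C\left(\frac{\log n}{n}+\frac{k^2}{n^2}+\frac1{k^2}\right)
+\frac{2\,\E[\varepsilon^2]}{k^2},
\qquad\text{and}\qquad
\frac{\varepsilon_0^2}{k^2}\le C\left(\frac{\log n}{n}+\frac{k^2}{n^2}\right).
\end{equation}
Consequently, for $\varepsilon=\varepsilon_0$ or any smaller tolerance:
\begin{enumerate}
\item[(a)] $\MSE=\calO((\log n)/n)$ whenever the order of $k$ lies between
$\sqrt{n/\log n}$ and $\sqrt{n\log n}$;
\item[(b)] $\MSE\to0$ whenever $k\to\infty$ and $k/n\to0$.
\end{enumerate}
\end{theorem}

The theorem does not depend on how the graphon is discretized. \citet{CA} also
use the target $w(U_{\sigma(i)},U_{\sigma(j)})$. By \eqref{eq:order} below,
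substituting it for $W$ changes $\sqrt{\MSE}$ and $\varepsilon_0/k$ by at most
$2L/\sqrt n$. Measuring the error in $L^2([0,1]^2)$ changes $\sqrt{\MSE}$ by at
most $2L/n$. If $h$ does not divide $n$ and $k=\lfloor n/h\rfloor$, the output
has size $kh\times kh$ with $kh\ge n/2$. The same proof then compares it with the
corresponding corner of $W$, and only the constants change.

\section{Choice of the binwidth}\label{sec:bin}
We now ask which of the first three terms in \eqref{eq:main} are needed.

\subsection{Wide bins}
The term $1/k^2$ is needed for every graphon in the class and every smoothing
rule.

\begin{proposition}[Unavoidable bias]\label{prop:lower}
Every matrix $M$ that is constant on the blocks $I_a\times I_b$ satisfies
\[
\frac1n\|M-W\|_2\ge\frac{L_2\sqrt{(h^2-1)/12}-L}{n}.
\]
\end{proposition}

Hence consistency forces $k\to\infty$, and the rate $(\log n)/n$ forces $k$ to be
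at least of order $\sqrt{n/\log n}$. For example, $w(u,v)=(u+v)/2$ with $k$ fixed
satisfies (i)--(iii), with at most $2k^2$ nonzero gradient entries. Here
$k/n\to0$, but the MSE does not vanish.

\subsection{Balanced bins}
The logarithm comes from giving all orderings equal weight in
Lemma~\ref{lem:noise}. It disappears if nearly correct orderings get more weight.

\begin{proposition}[Removing the logarithm]\label{prop:nolog}
If $\varepsilon\le\varepsilon_0$, then $\MSE\le C(k^2/n^2+1/k^2)$. In particular,
$\MSE=\calO(1/n)$ when $k$ is of order $\sqrt n$.
\end{proposition}

\subsection{Narrow bins}
The term $k^2/n^2$ can be removed by tuning the smoothing step. \citet{CA}
compute $\what^{tv}$ from the penalized problem
\begin{equation}\label{eq:pen}
\what^{tv}=\operatorname*{argmin}_r\ \tfrac12\|r-\Hhat\|_2^2+\lambda\|r\|_{TV},
\end{equation}
where $\lambda=1/\mu$ in their notation. Its solution also solves \eqref{eq:tv},
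with $\varepsilon=\|\what^{tv}-\Hhat\|_2$.

\begin{theorem}[All binwidths]\label{thm:pen}
Assume Condition~\ref{cond} and use \eqref{eq:pen} with $\lambda=8(\log n)/h$.
Then, for every $k$,
\[
\MSE\le C\left(\frac{\log n}{n}+\frac1{k^2}\right).
\]
\end{theorem}

The SAS algorithm therefore attains the rate $(\log n)/n$ at every binwidth that
Proposition~\ref{prop:lower} does not exclude. This includes the choice
$h\approx\log n$ in the experiments of \citet{CA}. We do not claim this rate for
the particular tolerance $\varepsilon_0$ when $k\gg\sqrt{n\log n}$. In that case
our bound is $\calO(k^2/n^2)$, as is the bound reached in the original proof.

\section{Conclusion}
Consistency of the SAS estimator follows from a contraction property of sorting
and a union bound over orderings. Sparsity of the gradient plays no role. The
histogram alone achieves the rate when $k$ is near $\sqrt n$, and a total
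variation penalty preserves the rate for all larger $k$.

\appendix
\section{Proofs of the main results}\label{app:main}
Besides Jensen's inequality, we use three textbook facts.
\begin{itemize}
\item \emph{Rearrangement inequality.} Sorting $y,z\in\R^n$ both increasingly does
not decrease $\sum_iy_iz_i$. Equivalently, it does not increase $\|y-z\|_2$.
\item \emph{Order statistics.} $U_{\sigma(i)}$ has mean $i/(n+1)$ and variance
$\frac{i(n+1-i)}{(n+1)^2(n+2)}\le\frac1{4n}$.
\item \emph{Hoeffding's lemma.} A centered variable $\xi$ with values in an
interval of length one satisfies $\E e^{t\xi}\le e^{t^2/8}$ for all real $t$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:sort}}
Let $\gamma_i=g(U_i)$. Given $U_i$, the entries of row $i$ of $G$ are independent,
and those off the diagonal are $\mathrm{Bernoulli}(\gamma_i)$. Hence
$\E(d_i-\gamma_i)^2\le n^{-2}\bigl(\frac{n-1}4+1\bigr)\le1/n$.

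The permutation $\sh$ sorts $d$, and $\sigma$ sorts $\gamma$ because $g$
increases. By Condition~\ref{cond} and the rearrangement inequality,
\[
L_2\|U_{\sh}-U_\sigma\|_2\le\|\gamma_{\sh}-\gamma_\sigma\|_2
\le\|\gamma_{\sh}-d_{\sh}\|_2+\|d_{\sh}-\gamma_\sigma\|_2\le2\|d-\gamma\|_2 .
\]
Thus $\tn{U_{\sh}-U_\sigma}\le2/(L_2\sqrt n)$. Adding variance and squared bias
gives
\begin{equation}\label{eq:order}
\tn{U_\sigma-x}^2\le\frac1{4n}+\frac1{(n+1)^2}\le\frac1n ,
\end{equation}
and the triangle inequality completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:noise}}
For a fixed permutation $\tau$, let $Y^\tau=h\,\calH_\tau(T)$ and
$N_\tau=\|Y^\tau\|_2^2$. Condition on $U$. The entries of $T$ are then independent
and centered, each in an interval of length one. Each entry $Y$ of $Y^\tau$ is
$1/h$ times a sum of $h^2$ of them, and different entries use disjoint sets. So
the $k^2$ entries of $Y^\tau$ are independent, and Hoeffding's lemma gives
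$\E[e^{tY}\mid U]\le e^{t^2/8}$. With $Z$ an independent standard normal variable,
\[
\E[e^{Y^2}\mid U]=\E[e^{\sqrt2ZY}\mid U]\le\E e^{Z^2/4}=\sqrt2<e .
\]
Multiplying over the entries yields
\begin{equation}\label{eq:moment}
\E[e^{N_\tau}\mid U]\le e^{k^2}.
\end{equation}
By Jensen's inequality,
\[
\exp(\E N_{\widehat\tau})\le\E e^{N_{\widehat\tau}}\le\sum_\tau\E e^{N_\tau}
\le n!\,e^{k^2}.
\]
Therefore
$\tn{\calH_{\widehat\tau}(T)}^2=\E N_{\widehat\tau}/n^2\le(k^2+n\log n)/n^2$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
Let $Q_{ij}=w(U_{\sh(i)},U_{\sh(j)})-w(x_i,x_j)$. The Lipschitz condition and
Lemma~\ref{lem:sort} give $\tn{Q}\le2LK/\sqrt n$. Also $\tn{R}\le1/\sqrt n$. By
\eqref{eq:split},
\begin{equation}\label{eq:decomp}
\Hhat-H^w=B+\calH_{\sh}(T)+\calH_{\sh}(T)^\top,
\qquad B=\calH_{\mathrm{id}}(Q)+\calH_{\sh}(R),
\end{equation}
and $\tn{B}\le(2LK+1)/\sqrt n$ by \eqref{eq:contract}. Lemma~\ref{lem:noise} now
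gives
\begin{equation}\label{eq:eps}
\frac{\varepsilon_0}{k}=\tn{\Hhat-H^w}
\le\frac{2LK+1}{\sqrt n}+2\sqrt{\frac{k^2}{n^2}+\frac{\log n}{n}} .
\end{equation}
Entries of $W$ in the same block differ by at most $2L/k$, so
$\tn{H^w\otimes\one_{h\times h}-W}\le2L/k$. Hence
\begin{equation}\label{eq:final}
\sqrt{\MSE}\le\tn{\what^{tv}-H^w}+\frac{2L}k
\le\tn{\what^{tv}-\Hhat}+\frac{\varepsilon_0}{k}+\frac{2L}k .
\end{equation}
Square, and insert \eqref{eq:feasible} and \eqref{eq:eps}. This proves
\eqref{eq:main}, from which (a) and (b) follow.\qed

\section{Proofs of the results on the binwidth}

\subsection{Proof of Proposition~\ref{prop:lower}}
Let $m$ and $\bar w$ be the vectors of row means of $M$ and $W$. Jensen's
inequality gives $n^{-1}\|M-W\|_2\ge n^{-1/2}\|m-\bar w\|_2$, and
$|\bar w_i-g(x_i)|\le L/n$ by the Lipschitz condition. Since $m$ is constant on
each $I_a$,
\[
\frac1h\sum_{i\in I_a}\bigl(g(x_i)-m_i\bigr)^2
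\ge\frac1{2h^2}\sum_{i,j\in I_a}\bigl(g(x_i)-g(x_j)\bigr)^2
\ge\frac{L_2^2(h^2-1)}{12n^2}.
\]
Average over $a$ and apply the triangle inequality.\qed

\subsection{Proof of Proposition~\ref{prop:nolog}}
A permutation $\tau$ assigns node $\tau(i)$ the block label
$z_{\tau(i)}=\lceil i/h\rceil$. The quantity $N_\tau$ depends on $\tau$ only
through the label vector $z$, so we write it as $N_z$. Let $\widehat z$ be the
label vector of $\sh$, and put $\Gamma(z)=\sum_v|z_v-kU_v|$.

For real $y$ we have $\sum_{a\in\mathbb Z}e^{-|a-y|}\le2/(1-e^{-1})<e^2$. Summing
over distinct label vectors therefore gives $\sum_ze^{-\Gamma(z)}\le e^{2n}$.
Since $\Gamma(z)$ is a function of $U$, Jensen's inequality and \eqref{eq:moment}
yield
\[
\exp\bigl(\E[N_{\widehat z}-\Gamma(\widehat z)]\bigr)
\le\E\sum_ze^{-\Gamma(z)}\,\E[e^{N_z}\mid U]\le e^{k^2+2n}.
\]
Because $|\lceil i/h\rceil-kx_i|\le1$, Lemma~\ref{lem:sort} and the
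Cauchy--Schwarz inequality give
\[
\E\Gamma(\widehat z)\le n+k\sum_i\E|x_i-U_{\sh(i)}|\le n+Kk\sqrt n .
\]
Thus $\E N_{\widehat z}\le C(k^2+n)$. Using this in place of
Lemma~\ref{lem:noise} in \eqref{eq:eps}, we obtain from \eqref{eq:final} that
$\MSE\le C(1/n+k^2/n^2+1/k^2)$. Finally, $2/n\le k^2/n^2+1/k^2$.\qed

\subsection{Proof of Theorem~\ref{thm:pen}}
We use two standard inequalities from \citet[Section~2.5 and Theorem~6.10]{BLM}.
\begin{itemize}
\item \emph{Maximal inequality.} If $\E e^{t\xi_j}\le e^{vt^2/2}$ for all $t>0$
and $j\le m$, then $\E\max_j\xi_j\le\sqrt{2v\log m}$.
\item \emph{Convex concentration.} If $f$ is a convex function of independent
$[0,1]$-valued variables and is $1$-Lipschitz in the Euclidean norm, then
$\Pb(f>\E f+t)\le e^{-t^2/2}$ for all $t>0$.
\end{itemize}

\emph{Step 1: recovering a matrix from its differences.}
Let $D:\R^{k\times k}\to\R^{2k^2}$ list the periodic horizontal and vertical
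differences, so that $\|r\|_{TV}\le\|Dr\|_1\le\sqrt2\|r\|_{TV}$. The kernel of $D$
consists of the constant matrices. If $s_j$ are the columns of the pseudo-inverse
of $D$ and $\bar r$ is the mean entry of $r$, then
\begin{equation}\label{eq:green}
r=\bar r\,\one_{k\times k}+\sum_j(Dr)_j\,s_j .
\end{equation}
Translations and transposition permute the $2k^2$ differences transitively, so all
$s_j$ have the same norm. Their squared norms add up to the sum of the reciprocals
of the nonzero eigenvalues of $D^\top D$. By the discrete Fourier transform, the
eigenvalues are
\[
4\sin^2(\pi p/k)+4\sin^2(\pi q/k)\ge16(p^2+q^2)/k^2,
\qquad p,q\in\mathbb Z\cap(-k/2,k/2].
\]
At most $8\ell$ pairs have $\max(|p|,|q|)=\ell\ge1$. Hence
\[
\|s_j\|_2^2\le\frac1{32}\sum_{1\le\ell\le k/2}\frac{8\ell}{\ell^2}
\le\frac{1+\log(n/2)}4\le\frac{\log n}2 .
\]

\emph{Step 2: the noise under all orderings.}
Put $\kappa=\sqrt{n\log n}$. With $Y^\tau$ as in the proof of
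Lemma~\ref{lem:noise}, define
\[
f_\tau=\sup\bigl\{\langle Y^\tau,r\rangle:\ \|r\|_2\le1,\
\|r\|_{TV}\le\kappa/\log n\bigr\}.
\]
Fix $\tau$ and condition on $U$. The maximal inequality applies to the
$4k^2\le n^4$ variables $\pm\langle Y^\tau,s_j\rangle$ with $v=(\log n)/8$. It
bounds their expected maximum by $\log n$. Moreover,
$\langle Y^\tau,\one_{k\times k}\rangle$ is centered with variance at most
$k^2/4$, and $|\bar r|\le\|r\|_2/k$. So \eqref{eq:green} gives
\[
\E[f_\tau\mid U]\le\tfrac12+\sqrt2\,\kappa\le2\kappa .
\]
The map $T\mapsto Y^\tau$ is a linear contraction, so $f_\tau$ is a convex
$1$-Lipschitz function of $(G_{ij})_{i<j}$. Therefore
$\Pb(f_\tau>4\kappa)\le e^{-2\kappa^2}=n^{-2n}$, and the event
$\Omega=\{\max_\tau f_\tau\le4\kappa\}$ has probability at least $1-n^{-n}$.

On $\Omega$, rescaling shows that
$\langle Y^{\sh},r\rangle\le4\kappa\|r\|_2+4(\log n)\|r\|_{TV}$ for every $r$. The
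right side is unchanged when $r$ is transposed. So by \eqref{eq:decomp},
\begin{equation}\label{eq:dual}
\langle\Hhat-H^w,r\rangle\le\beta\|r\|_2+\lambda\|r\|_{TV},
\qquad\beta=\|B\|_2+8\kappa/h .
\end{equation}

\emph{Step 3: comparison with $H^w$.}
Let $\Delta=\what^{tv}-H^w$. Compare the objective \eqref{eq:pen} at $\what^{tv}$
and at $H^w$, and apply \eqref{eq:dual}. On $\Omega$ this gives
\[
\tfrac12\|\Delta\|_2^2
\le\langle\Hhat-H^w,\Delta\rangle+\lambda\|H^w\|_{TV}-\lambda\|\what^{tv}\|_{TV}
\le\beta\|\Delta\|_2+2\lambda\|H^w\|_{TV}.
\]
Neighboring entries of $H^w$ differ by at most $L/k$, or by at most $L$ across the
periodic boundary. Thus $\|H^w\|_{TV}\le4Lk$. Using
$\beta\|\Delta\|_2\le\beta^2+\|\Delta\|_2^2/4$, we get
$\|\Delta\|_2^2\le4\beta^2+32\lambda Lk$ on $\Omega$.

Outside $\Omega$, comparison with $r=0$ gives
$\|\what^{tv}-\Hhat\|_2\le\|\Hhat\|_2\le k$, so $\|\Delta\|_2\le2k$. Altogether,
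\[
\tn{\Delta}^2\le8\tn{B}^2+(512+256L)\frac{\log n}n+4n^{-n}\le C\,\frac{\log n}n .
\]
The first inequality in \eqref{eq:final} completes the proof.\qed

\end{document}
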